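\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}
\newtheorem{lemB}{Lemma}
\renewcommand{\thelemB}{B.\arabic{lemB}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
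\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Optimal rates of prediction-based estimation\\ for hidden diffusion models with high-frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\begin{quote}\footnotesize
\textsc{Abstract.}
A stationary, $\rho$-mixing scalar diffusion is observed indirectly at $n$ times with spacing $\Delta_n$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. Given the diffusion, the observations are independent, with a known non-degenerate law. Examples are measurement errors, binary responses and stochastic volatility without leverage. Under smoothness conditions, and for a fixed finite set of predictor functions with analytic conditional means, we study the largest Godambe information of a prediction-based estimating function with unrestricted lags and weights. Its order is $n\Delta_n^{1-1/(2r)}$. Here $r$ is the least degree of a parameter-sensitive polynomial equation for the squared diffusion coefficient, with coefficients in explicit spaces determined by the predictor functions. If there is no such equation, the information is $O(n\Delta_n)$. For $r=1$ we find the exact constant. No further condition on the sampling rate is needed. One consequence is that, for logistic binary responses to an Ornstein--Uhlenbeck process, every pairwise estimating function has asymptotic efficiency zero for the diffusion parameter.

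\medskip\noindent
\textbf{Keywords:} \textit{Godambe information, hidden diffusion, high-frequency data, pairwise likelihood, prediction-based estimating function, rate optimality, stochastic volatility.}
\end{quote}

\section{Introduction}\label{sec:intro}

In many applications a diffusion is seen only through noisy measurements, categorical responses, or returns whose volatility it drives. The data are then not Markovian and the likelihood is rarely tractable. Prediction-based estimating functions were designed for this situation by \citet{S00,S11}. They require only unconditional moments, and their weights can be optimized. This paper asks how much information the optimal ones retain when observations are frequent.

The hidden process is a stationary solution of
\begin{equation}\label{eq:X}
dX_t=a(X_t;\theta)\,dt+b(X_t;\theta)\,dW_t
\end{equation}
on an open interval $S$, with $\theta\in\Theta\subseteq\R^d$. The data $Y_1,\dots,Y_n$ are independent given $X$, and $Y_i$ depends on the path over $[(i-1)\Delta_n,i\Delta_n]$. Our only assumption on the sampling scheme is
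\begin{equation}\label{eq:HF}
\Delta_n\to0,\qquad n\Delta_n\to\infty .
\end{equation}

Our starting point is \citet{JS}, who studied prediction-based estimators under \eqref{eq:HF} for a directly observed diffusion. With one predictor function and at most one lag, they proved asymptotic normality at rate $\sqrt{n\Delta_n}$ when $n\Delta_n^3\to0$. Several predictor functions and optimal weights were only outlined. For martingale estimating functions, in contrast, it is known exactly when diffusion parameters are estimated at a faster rate; see \citet{Jac} and \citet{S24}.

We give such a characterization for prediction-based estimation of hidden diffusions. Fix finitely many predictor functions satisfying the conditions of Section~\ref{ssec:ass}, and let the lags and weights depend on $n$ in any way. The predictor functions determine finite-dimensional function spaces $\K_0,\K_1,\dots$. What matters is whether $c=b^2$ solves an equation
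\begin{equation}\label{eq:rel}
w_0(x)+w_1(x)c(x)+\dots+w_r(x)c(x)^r=0,\qquad w_j\in\K_j ,
\end{equation}
that is sensitive to the parameter. If $r$ is the least degree of such an equation, the optimal Godambe information has exact order $n\Delta_n^{1-1/(2r)}$. If there is none, it is $O(n\Delta_n)$. For $r=1$ we obtain the limiting constant. For a scalar diffusion parameter we also construct an asymptotically normal estimator with the corresponding rate, provided that \eqref{eq:rel} varies smoothly with the parameter and that the drift parameters can be estimated at rate $\sqrt{n\Delta_n}$.

The mechanism is as follows. Over a lag window of length $\tau$, a quadratic form in the predictor functions can estimate the time average of $w_j(X)c(X)^j$. Such averages fluctuate at order $(n\Delta_n)^{-1/2}$, and a faster rate requires these fluctuations to cancel, which is \eqref{eq:rel}. The remaining variance per unit time is of order $\tau$ from the diffusion and $\Delta_n\tau^{1-2r}$ from the noise, so $\tau=\Delta_n^{1/(2r)}$ is the best window. Most of our work goes into proving that no other choice of weights does better. With sufficiently many polynomial predictor functions, $r$ is the degree of $c$ as an algebraic function. Thus the Pearson diffusions of \citet{FS}, usually chosen for their explicit moments, have the fastest rate, while a transcendental $c$ allows no improvement on $\sqrt{n\Delta_n}$.

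The order $n\Delta_n^{1/2}$, which corresponds to $r=1$, is familiar from other methods. See \citet{GJ}, \citet{Fav} and \citet{NU} for measurement errors, and \citet{Hof} for stochastic volatility. Our constructions use ideas from the multi-scale estimator of \citet{Zh} and the realized kernels of \citet{BHLS}. For one linear predictor function and additive noise, the variance functional behind our constant is the one in the latter paper. Losses of efficiency for particular pairwise likelihoods were found by \citet{DY} and, under infill asymptotics, by \citet{BBV}. We know of no earlier bound over all lags and weights in the present setting, or of the intermediate rates. The decomposition in our main proof combines the martingale approximation of \citet{Gor} with the forward and backward martingales of \citet{LZ}. The maps that define $\K_j$ are analogues of the higher Gaussian maps of algebraic geometry; cf.\ \citet{Wahl}.

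Section~\ref{sec:prelim} contains the notation, the assumptions and the definition of $r$. Section~\ref{sec:limit} gives estimates for lagged quadratic forms that are uniform in their coefficients. The main theorems are in Section~\ref{sec:asym}, and Section~\ref{sec:ex} applies them to particular models. Proofs are collected in Appendix~A and rely on two expansions in Appendix~B.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\begin{enumerate}
\item The true value $\theta_0$ is interior to $\Theta$, and we omit $\theta$ when it equals $\theta_0$. We fix a direction $u\in\R^d$. A dot, or $\partial_u$, denotes the derivative at $\theta_0$ in that direction. We write $\Delta=\Delta_n$ and $t_i=i\Delta$.
\item We put $c=b^2$. The invariant law, transition operators and generator of $X$ are $\mu_\theta$, $P^\theta_t$ and $L_\theta=a\partial_x+\frac12c\,\partial_x^2$.
\item $\C$ is the space of smooth functions on $S$ whose derivatives of all orders $j\ge0$ have polynomial growth. A family is \emph{bounded in $\C$} if for each $j$ one polynomial bound serves the whole family. A family depending on $\theta$ is \emph{regular} if its members and their $x$-derivatives are $C^1$ in $\theta$, and the members and their $\theta$-derivatives are bounded in $\C$.
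\item Matrices carry the Frobenius inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. For random variables, $O(\cdot)$ refers to every $L^p$-norm, $p<\infty$. Constants $C$ never depend on $n$, $\Delta$, the lags or the weights.
\end{enumerate}

\subsection{Prediction-based estimating functions}

Fix predictor functions $F=(f_1,\dots,f_N)^T$ and put $\HH=\spn\{1,f_j,f_jf_l\}$. A prediction-based estimating function with $q$ lags has the form
\begin{equation}\label{eq:pbef}
G_n(\theta)=\sum_{i>q}\sum_{j=1}^N\pi_{i-1,j}\,[f_j(Y_i)-\breve\pi_{i-1,j}(\theta)].
\end{equation}
Here $\breve\pi_{i-1,j}(\theta)$ is the $L^2$-projection of $f_j(Y_i)$ on a subspace of $\spn\{1,f_l(Y_{i-k}):l\le N,\,1\le k\le q\}$ containing the constants, and the entries of $\pi_{i-1,j}$ lie in that subspace. Every coordinate of $G_n(\theta_0)$ is a statistic
\begin{equation}\label{eq:H}
H=\sum_{i=1}^nh_i(Y_i)+\sum_{1\le i<j\le n}F(Y_i)^Th_{ij}F(Y_j),\qquad h_i\in\HH,\quad h_{ij}\in\R^{N\times N}.
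\end{equation}
We study
\[
I_n=\sup_H\frac{(\partial_u\E_\theta H)^2}{\Var H},
\]
and write $I_{n,q}$ when $h_{ij}=0$ is imposed for $j-i>q$. If the coordinates of an unbiased estimating function have the form \eqref{eq:H}, its Godambe information matrix $\mathcal I$ satisfies $u^T\mathcal Iu\le I_n$; see \citet{GH}.

\begin{rem}
The statistics that will attain our bounds are, up to end effects, linear combinations of sample means and symmetrized sample autocovariances. Up to end effects and centering, all of these are spanned by prediction-based estimating functions. One takes $f_j$ and $f_j+f_l$, each with $q$ of its own lags, and $f_jf_l$ with no lags. This suffices because the Yule--Walker equations of a causal autoregression determine its autocovariances up to a factor.
\end{rem}

\subsection{Assumptions}\label{ssec:ass}

The following conditions are assumed throughout, for $\theta$ near $\theta_0$ and $\Delta\le1$.

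\begin{cond}\label{c:X}
The diffusion is stationary, reversible and $\rho$-mixing. The coefficients $a$ and $c$ are regular, $c>0$, and $|a|+|b|\le C(1+|x|)$. The invariant density $m_\theta$ is $C^1$ in $\theta$, and $\sup_\theta(m_\theta+|\partial_\theta m_\theta|)$ has moments of all orders.
\end{cond}

Under reversibility, $\rho$-mixing is equivalent to a spectral gap; see \citet{GJL}.

\begin{cond}\label{c:Y}
Given $X$, the $Y_i$ are independent. The law of $Y_i$ is a function of the path on $[t_{i-1},t_i]$. This function does not depend on $i$ or $\theta$, and is invariant under reversal of that piece of path. There is a kernel $(\nu_x)_{x\in S}$ of mutually equivalent probability measures, dominating the law of $Y_1$, such that with $\bar f(x)=\int f\,d\nu_x$:
\begin{itemize}
\item $F(Y_1)=O(1)$, and as $\Delta\to0$ the pair $(X_0,F(Y_1))$ converges in law to $(x,F(y))$ under $\mu(dx)\nu_x(dy)$;
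\item for $f\in\HH$ we have $\bar f\in\C$ and
\[
\E(f(Y_1)\mid X)=\bar f(X_0)+O(\sqrt\Delta),\qquad
\E_\theta(f(Y_1)\mid X_0=x)=\bar f(x)+\Delta\tilde f(x;\Delta,\theta),
\]
with $\tilde f$ regular;
\item $\phi:=\bar F$ is real-analytic, and $1,\phi_1,\dots,\phi_N$ are linearly independent.
\end{itemize}
\end{cond}

\begin{cond}\label{c:P}
For some $\lambda>0$, the family $e^{2\lambda t}(P^\theta_t\chi-\mu_\theta(\chi))$, $t\ge0$, is regular for $\chi=\phi$ and $\chi=\tilde F$.
\end{cond}

We take $2\lambda$ smaller than the spectral gap. Section~\ref{sec:ex} verifies the conditions for standard models. Put
\[
\Gamma(x)=\Cov_{\nu_x}(F),\qquad \Sigma(x)=c(x)\phi'(x)\phi'(x)^T .
\]
By Condition~\ref{c:Y}, each $\Gamma(x)$ is positive definite and the vectors $\phi'(x)$ span $\R^N$.

\subsection{Relations and their degree}

Let $\Sy_1$ be the space of symmetric $N\times N$ matrices. For $j\ge1$ define
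\[
\kappa_j[A]=(\phi^{(j)})^TA\,\phi^{(j)},\qquad \Sy_{j+1}=\{A\in\Sy_j:\kappa_j[A]\equiv0\},\qquad \K_j=\{\kappa_j[A]:A\in\Sy_j\},
\]
and let $\K_0=\{\bar f+\phi^TM\phi:f\in\HH,\ M\in\Sy_1\}$. By Lemma~\ref{l:var}, $\Sy_j=\{0\}$ for all $j$ larger than some $\bar r$. We write $A^j$ for the orthogonal projection of $A\in\Sy_1$ on $\Sy_j\cap\Sy_{j+1}^\perp$.

Let $\PP_r$ be the space of polynomials $w(x,z)=\sum_{j=0}^rw_j(x)z^j$ with $w_j\in\K_j$. For such $w$ put
\[
w^c(x)=w(x,c(x)),\qquad \Lambda(w)=\int\dot c(x)\,\partial_zw(x,c(x))\,\mu(dx).
\]

\begin{defn}
A polynomial $w$ is a \emph{relation} if $w^c\equiv0$. It is \emph{sensitive} if $\Lambda(w)\ne0$. The \emph{degree} $r(u)$ is the least $r$ such that $\PP_r$ contains a sensitive relation, and $r(u)=\infty$ if there is none.
\end{defn}

In particular, $r(u)=\infty$ for a parameter that enters only the drift.

\section{Limit theory for lagged quadratic forms}\label{sec:limit}

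Extend the model to all times by stationarity, and put $V_i=F(Y_i)-\E F(Y_i)$ and $\varphi=\phi-\mu(\phi)$. We consider
\begin{equation}\label{eq:g}
g=h_0(Y_0)+\sum_{k=1}^qV_0^Th_kV_k,\qquad h_0\in\HH,\quad h_k\in\Sy_1,
\end{equation}
where $q<\infty$ is arbitrary and $h_k=0$ for $k>q$. Let $g_i$ be $g$ shifted by $i$ steps. The sensitivity and the variance per unit time are
\[
\ell(g)=\Delta^{-1}\partial_u\E_\theta g,\qquad v(g)=\Delta^{-1}\sum_{i\in\mathbb Z}\Cov(g,g_i).
\]
Neither changes if individual terms of $g$ are shifted in time.

With $\rho=e^{-\lambda\Delta}$, define for $k\ge1$
\[
B_k=\sum_{l\ge0}\rho^lh_{k+l},\qquad A_k=\sum_{l\ge0}\rho^lB_{k+l},\qquad y^j_k=(1\wedge t_k)^{j-1}|A_k^j| .
\]
For sequences write $\|A\|^2=\Delta\sum_{k\ge1}|A_k|^2$, and set
\[
\N^2=\Delta^{-1}\sum_{k\ge1}|h_k|^2+\sum_{k\ge1}|B_k|^2+\sum_{j=1}^{\bar r}\|y^j\|^2 .
\]
Let $|h_0|$ be the standard deviation of $h_0$ under $\int\nu_x\,\mu(dx)$. The first result is the key estimate.

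\begin{prop}\label{p:coer}
For all sufficiently small $\Delta$ and all $g$ of the form \eqref{eq:g},
\[
\N^2+\Delta^{-1}(|h_0|^2+|B_1|^2)\le C\,v(g).
\]
\end{prop}

Fix a smooth function $\varsigma$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define
\[
M_0=\frac1\Delta\sum_{k\ge1}\varsigma(t_{k-1})h_k,\qquad
M_j=\frac1\Delta\sum_{k\ge1}\varsigma(t_{k-1})\frac{t_{k-1}^j}{j!}\,h^j_k\quad(j\ge1).
\]
The \emph{symbol} of $g$ is the polynomial $w\in\PP_{\bar r}$ with coefficients
\[
w_0=\Delta^{-1}\bar h_0+\varphi^TM_0\varphi,\qquad w_j=(-\tfrac12)^j\kappa_j[M_j].
\]
A small variance forces the symbol to be close to a relation, and the symbol determines the sensitivity.

\begin{prop}\label{p:symb}
For all sufficiently small $\Delta$, all $g$ of the form \eqref{eq:g} and $j\ge1$,
\[
|M_j|\le C\Delta^{-1/(4j)}\sqrt{v(g)},\qquad
\|w^c-\mu(w^c)\|_{L^2(\mu)}+|\ell(g)-\Lambda(w)|\le C\sqrt{v(g)} .
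\]
\end{prop}

To turn $g$ into a statistic of the form \eqref{eq:H}, we correct for end effects:
\[
H_n(g)=\sum_{i=1}^{n-q}g^*_i,\qquad g^*=g+\frac12\sum_{k=1}^q\big(V_0^Th_kV_1-V_{k-1}^Th_kV_k\big).
\]

\begin{prop}\label{p:short}
Let $r\ge1$ and $\tau=\Delta^{1/(2r)}$. Suppose that
\begin{equation}\label{eq:short}
q\Delta\le C\tau,\qquad |h_0|+|h_1|+\Big|\sum_{k\ge1}h_k\Big|\le C\Delta,\qquad |h^j_k|\le C\Delta^2\tau^{-1-(j\wedge r)}\quad(k\ge2).
\end{equation}
Then the following hold under \eqref{eq:HF}.
\begin{itemize}
\item $\Delta^{-1}\E_\theta g-\mu_\theta(w(\cdot,c(\cdot;\theta)))$ and its $\theta$-derivative are $O(\tau)$, uniformly near $\theta_0$. Moreover, $\Var H_n(g)\le Cn\Delta$.
\item If $\|w^c\|_{L^2(\mu)}=O(\sqrt\tau)$, then $v(g)=O(\tau)$ and $\Var H_n(g)=n\Delta v(g)+O(\tau)$.
\item If in addition $v(g)\ge\tau/C$, then $(H_n(g)-\E H_n(g))/\sqrt{n\Delta v(g)}$ converges in law to $N(0,1)$.
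\end{itemize}
The same is true with $F(Y_i)$ and $\phi$ in place of $V_i$ and $\varphi$.
\end{prop}

\section{Asymptotic theory}\label{sec:asym}

\subsection{The optimal rate}

\begin{thm}\label{t:rate}
Assume Conditions~\ref{c:X}--\ref{c:P} and \eqref{eq:HF}, and let $r=r(u)$.
\begin{itemize}
\item If $r<\infty$, then
\[
I_n\asymp n\Delta_n^{1-1/(2r)} .
\]
This order is attained by $I_{n,q_n}$ for some $q_n\asymp\Delta_n^{-1+1/(2r)}$, and for no $q_n$ of smaller order.
\item If $r=\infty$, then $I_n=O(n\Delta_n)$. This order is exact if $\partial_u\mu_\theta(\bar f)\ne0$ for some $f\in\HH$, or if $\partial_u\Cov_\theta(\phi(X_0),\phi(X_t))\ne0$ for some $t\ge0$.
\end{itemize}
\end{thm}

Weights attaining the first rate are explicit. Given a sensitive relation $w\in\PP_r$, write $w_0=\bar f+\varphi^TM\varphi$ and $w_j=(-\frac12)^j\kappa_j[\sA_j]$ with $\sA_j\in\Sy_j\cap\Sy_{j+1}^\perp$. Let $q=2\lceil\Delta^{-1+1/(2r)}\rceil$. Put $\sigma_k=-1$ for $k\le q/2$ and $\sigma_k=1$ for $q/2<k\le q$. Then
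\begin{equation}\label{eq:weights}
h_0=\Delta f,\qquad h_k=\Delta M\,1_{\{k=1\}}+\sigma_k\sum_{j=1}^r\frac{j!\,\Delta}{\sum_{l=1}^q\sigma_lt_{l-1}^j}\,\sA_j
\end{equation}
satisfies \eqref{eq:short} and has symbol $w$.

The theorem also gives a dichotomy for directly observed diffusions, the setting of \citet{JS}.

\begin{cor}\label{c:direct}
Let $I_n^{\rm dir}$ be defined as $I_n$, but with data $X_{t_i}$ and predictor functions $F:S\to\R^N$. Suppose that Conditions~\ref{c:X}--\ref{c:P} hold for the auxiliary data $F(X_{t_i-\Delta/2})+\varepsilon_i$, with independent standard normal errors and the coordinates as predictor functions. Define $r(u)$ for that model, and assume \eqref{eq:HF}. If $r(u)<\infty$, then $I_n^{\rm dir}\ge n/C$, and one lag suffices. If $r(u)=\infty$, then $I_n^{\rm dir}=O(n\Delta_n)$.
\end{cor}

\subsection{The optimal constant}

Let $\A=\{A\in\Sy_1:c\,\kappa_1[A]\in\K_0\}$ and $\Xi=\mu(\dot c\,\phi'\phi'^T)$. For $\omega\ne0$, define the positive definite operator $\sQ(\omega)$ on $\Sy_1$ by
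\[
\ip A{\sQ(\omega)A}=\mu\big(\tr\big[\{A(\Sigma+\omega^2\Gamma)\}^2\big]\big).
\]

\begin{thm}\label{t:const}
Under the assumptions of Theorem~\ref{t:rate},
\begin{equation}\label{eq:J}
\frac{I_n}{n\sqrt{\Delta_n}}\ \longrightarrow\ J:=\min_{\Xi'\in\Xi+\A^\perp}\ \frac1{4\pi}\int_\R\ip{\Xi'}{\sQ(\omega)^{-1}\Xi'}\,d\omega<\infty ,
\end{equation}
and $J>0$ if and only if $r(u)=1$.
\end{thm}

The limit is approached by the following weights. Take an even, smooth, compactly supported profile $\sA:\R\to\Sy_1$ with $\sA(0)\in\A$. Write $\frac12c\,\kappa_1[\sA(0)]=\bar f+\varphi^TM\varphi$, and put
\begin{equation}\label{eq:profile}
h_0=\Delta f,\qquad h_k=\Delta\sA''(k\sqrt\Delta)\quad(k\ge2),\qquad h_1=\Delta M-\sum_{k\ge2}h_k .
\end{equation}

\subsection{Estimators}

In this subsection the statistics are formed with $F(Y_i)$ and $\phi$ in place of $V_i$ and $\varphi$, so that they can be computed from the data.

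\begin{thm}\label{t:est}
Under the assumptions of Theorem~\ref{t:rate}, let $\theta=(\alpha,\beta)$, where $c$ depends only on $\beta\in\R$. Let $u$ be the $\beta$-direction and $r=r(u)<\infty$. Suppose that
\begin{itemize}
\item there is a $C^1$ family $w_\beta\in\PP_r$ with $w_\beta(x,c(x;\beta))\equiv0$ and $\Lambda(w_{\beta_0})\ne0$;
\item there is an estimator $\tilde\alpha_n$ for which $\sqrt{n\Delta_n}(\tilde\alpha_n-\alpha_0)$ is tight.
\end{itemize}
Define $g_\beta$ by \eqref{eq:weights}, with $f$, $M$ and $\sA_j$ linear in $w_\beta$. Then there is a consistent sequence $\hat\beta_n$ that solves $H_n(g_\beta)=\E_{(\tilde\alpha_n,\beta)}H_n(g_\beta)$ with probability tending to one, and
\[
|\Lambda(w_{\beta_0})|\sqrt{\frac{n\Delta_n}{v(g_{\beta_0})}}\,(\hat\beta_n-\beta_0)\ \xrightarrow{\ \mathcal D\ }\ N(0,1),\qquad v(g_{\beta_0})\asymp\Delta_n^{1/(2r)} .
\]
If $r=1$ and $\A$ does not depend on $\beta$, one may use \eqref{eq:profile} instead. The infimum over profiles of the limiting variance of $n^{1/2}\Delta_n^{1/4}(\hat\beta_n-\beta_0)$ is then $1/J$.
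\end{thm}

\section{Examples}\label{sec:ex}

We use two classes of diffusions. The first consists of the Ornstein--Uhlenbeck process and the square-root process under the strict Feller condition, together with polynomial functions. Here $P^\theta_t$ acts as a matrix exponential on the polynomials of each degree.

In the second class $S=\R$, and $a,b$ are smooth in $(x,\theta)$. The $x$-derivatives of positive order of $a,b,\partial_\theta a,\partial_\theta b$ are bounded, $b$ and $1/b$ are bounded, and $xa(x;\theta)\le C-x^2/C$. Then $P_t\chi-\mu(\chi)$ decays exponentially in $\C$ for every $\chi\in\C$; see \citet{Tal}. Duhamel's formula gives the same for the $\theta$-derivative.

In each example below, $\E(f(Y_1)\mid X)$ is a linear combination of averages of products $\prod_l\chi_l(X_{s_l\Delta})$ with $s_l\in[0,1]$. The expansions in Condition~\ref{c:Y}, and Condition~\ref{c:P}, then follow from the Markov property and $P_s\chi=\chi+\int_0^sP_tL\chi\,dt$. Observations made at single time points are placed at the midpoints of the intervals.

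\subsection{Polynomial predictor functions}

Consider $F(y)=(y,\dots,y^N)^T$ for a diffusion with additive Gaussian errors of known variance. Alternatively, consider $F(y)=(y^2,\dots,y^{2N})^T$ for the normalized returns $Y_i=\Delta^{-1/2}\int_{t_{i-1}}^{t_i}\sqrt{X_t}\,dW'_t$, where $X>0$ and $W'$ is independent of $X$. In both cases $1,\phi_1,\dots,\phi_N$ span the polynomials of degree at most $N$.

Call $c$ \emph{algebraic of degree $r$} if $r$ is the least degree in $z$ of a non-zero real polynomial $p(x,z)$ with $p(x,c(x))\equiv0$. Call it \emph{transcendental} if there is no such polynomial.

\begin{cor}\label{c:alg}
In either model, let the assumptions of Theorem~\ref{t:rate} hold for every $N$. Suppose that $c$ is real-analytic, $\dot c\not\equiv0$, and $\int e^{\epsilon|x|}\mu(dx)<\infty$ for some $\epsilon>0$. If $c$ is algebraic of degree $r$, then $I_n\asymp n\Delta_n^{1-1/(2r)}$ for every sufficiently large fixed $N$. If $c$ is transcendental, then $I_n=O(n\Delta_n)$ for every fixed $N$.
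\end{cor}

\begin{example}
Let $a(x)=-x$ and $c(x;\beta)=\beta\{(2+x^2)/(1+x^2)\}^\gamma$, with $\gamma$ known and Gaussian measurement errors. Counting the branches of $c$ around the complex point $x=\mathrm i$ gives its degree. If $\gamma$ is rational with reduced denominator $r$, the information on $\beta$ is of order $n\Delta^{1-1/(2r)}$ for large $N$. If $\gamma$ is irrational, it is $O(n\Delta)$.
\end{example}

\begin{example}
In the Heston model without leverage, $a(x)=\alpha_1(\alpha_2-x)$ and $c(x)=\beta x$. For $F(y)=y^2$ we have $\Gamma(x)=2x^2$ and $\A=\R$. With $m_k=\E X_0^k$, formula \eqref{eq:J} gives for $\beta$
\[
J=\frac{m_1^2}{8\beta^{3/2}\sqrt{m_2\,(m_3+\sqrt{m_2m_4})}} .
\]
For comparison, the information of \citet{GJ} for the tangent Gaussian model, averaged over $\mu$, is $m_{-1/2}/(8\sqrt2\,\beta^{3/2})$. The ratio is $0.37$ when $2\alpha_1\alpha_2/\beta=2$. We use this quantity only as a benchmark, and do not prove that it is the Fisher information.
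\end{example}

\subsection{Pairwise methods for categorical data}

If $Y_i$ takes $N+1$ values and $F$ lists $N$ of the indicators, every sum $\sum_{i<j}h_{ij}(Y_i,Y_j)$ has the form \eqref{eq:H}. Under our conditions, the theorems then cover all pairwise estimating functions. These include the scores of arbitrarily weighted pairwise likelihoods; see \citet{VRF} for a review.

\begin{example}
For binary data with success probability $p(x)$, we have $\K_0=\spn\{1,p,p^2\}$, $\K_1=\spn\{p'^2\}$ and $\Sy_2=\{0\}$. Pairwise information of larger order than $n\Delta$ therefore exists if and only if $cp'^2$ is a polynomial in $p$ of degree at most two and $\mu(\dot c\,p'^2)\ne0$.

For an Ornstein--Uhlenbeck process with $c=\beta$ and the logistic link, $cp'^2=\beta p^2(1-p)^2$. Every pairwise estimating function thus has information $O(n\Delta)$ on $\beta$. Now apply Theorem~\ref{t:rate} to the sums $Y_{2i-1}+Y_{2i}$, with step $2\Delta$ and $F(y)=(y,y^2)^T$. Then $\K_0$ contains all quartic polynomials in $p$, so $r(u)=1$. The same data therefore carry information of order at least $n\sqrt\Delta$, and the relative efficiency of every pairwise estimating function is $O(\sqrt\Delta)$.
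\end{example}

\begin{thebibliography}{99}\small
\bibitem[Aronson(1968)]{Aro} Aronson, D.G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, \textbf{22}, 607--694.
\bibitem[Bachoc et al.(2019)]{BBV} Bachoc, F., Bevilacqua, M. and Velandia, D. (2019). Composite likelihood estimation for a Gaussian process under fixed domain asymptotics. \emph{J. Multivariate Anal.}, \textbf{174}, 104534.
\bibitem[Barndorff-Nielsen et al.(2008)]{BHLS} Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica}, \textbf{76}, 1481--1536.
\bibitem[Davis and Yau(2011)]{DY} Davis, R.A. and Yau, C.Y. (2011). Comments on pairwise likelihood in time series models. \emph{Statist. Sinica}, \textbf{21}, 255--277.
\bibitem[Favetto(2014)]{Fav} Favetto, B. (2014). Parameter estimation by contrast minimization for noisy observations of a diffusion process. \emph{Statistics}, \textbf{48}, 1344--1370.
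\bibitem[Forman and S{\o}rensen(2008)]{FS} Forman, J.L. and S{\o}rensen, M. (2008). The Pearson diffusions: a class of statistically tractable diffusion processes. \emph{Scand. J. Statist.}, \textbf{35}, 438--465.
\bibitem[Genon-Catalot et al.(2000)]{GJL} Genon-Catalot, V., Jeantheau, T. and Lar\'edo, C. (2000). Stochastic volatility models as hidden Markov models and statistical applications. \emph{Bernoulli}, \textbf{6}, 1051--1079.
\bibitem[Gloter and Jacod(2001)]{GJ} Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors, I and II. \emph{ESAIM Probab. Stat.}, \textbf{5}, 225--260.
\bibitem[Godambe and Heyde(1987)]{GH} Godambe, V.P. and Heyde, C.C. (1987). Quasi-likelihood and optimal estimation. \emph{Internat. Statist. Rev.}, \textbf{55}, 231--244.
\bibitem[Gordin(1969)]{Gor} Gordin, M.I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, \textbf{10}, 1174--1176.
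\bibitem[Hoffmann(2002)]{Hof} Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. \emph{Stochastic Process. Appl.}, \textbf{97}, 147--170.
\bibitem[Jacobsen(2001)]{Jac} Jacobsen, M. (2001). Discretely observed diffusions: classes of estimating functions and small $\Delta$-optimality. \emph{Scand. J. Statist.}, \textbf{28}, 123--149.
\bibitem[J{\o}rgensen and S{\o}rensen(2020)]{JS} J{\o}rgensen, E.S. and S{\o}rensen, M. (2020). Prediction-based estimation for diffusion models with high-frequency data. arXiv preprint, July 2020.
\bibitem[Lyons and Zheng(1988)]{LZ} Lyons, T.J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, \textbf{157--158}, 249--271.
\bibitem[Nakakita and Uchida(2019)]{NU} Nakakita, S.H. and Uchida, M. (2019). Inference for ergodic diffusions plus noise. \emph{Scand. J. Statist.}, \textbf{46}, 470--516.
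\bibitem[S{\o}rensen(2000)]{S00} S{\o}rensen, M. (2000). Prediction-based estimating functions. \emph{Econom. J.}, \textbf{3}, 123--147.
\bibitem[S{\o}rensen(2011)]{S11} S{\o}rensen, M. (2011). Prediction-based estimating functions: review and new developments. \emph{Braz. J. Probab. Stat.}, \textbf{25}, 362--391.
\bibitem[S{\o}rensen(2024)]{S24} S{\o}rensen, M. (2024). Efficient estimation for ergodic diffusion processes sampled at high frequency. arXiv:2401.04689.
\bibitem[Talay(1990)]{Tal} Talay, D. (1990). Second-order discretization schemes of stochastic differential systems for the computation of the invariant law. \emph{Stochastics Stochastics Rep.}, \textbf{29}, 13--36.
\bibitem[Varin et al.(2011)]{VRF} Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. \emph{Statist. Sinica}, \textbf{21}, 5--42.
\bibitem[Wahl(1990)]{Wahl} Wahl, J. (1990). Gaussian maps on algebraic curves. \emph{J. Differential Geom.}, \textbf{32}, 77--98.
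\bibitem[Zhang(2006)]{Zh} Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli}, \textbf{12}, 1019--1043.
\end{thebibliography}

\section*{Appendix A: Proofs}

In the first two proofs, all $o(\cdot)$ terms are uniform in $g$ as $\Delta\to0$. We write $P=P_\Delta$, $\bar V_i=\E(V_i\mid X)$ and $\epsilon_i=V_i-\bar V_i$. The function $\psi(x)=\E(V_1\mid X_0=x)$ equals $\varphi+O(\Delta)$ in $\C$. By reversibility, also $\E(V_0\mid X_0)=\psi(X_0)$.

\begin{proof}[Proof of Proposition~\ref{p:coer}]
\emph{Step 1: an orthogonal decomposition.}
Let $Z_i$ consist of $Y_i$ and the path on $[t_{i-1},t_i]$. For fixed $k$ put
\[
U_{ij}=\E(V_0\mid Z_l,\,l\ge i)^Th_k\,\E(V_k\mid Z_l,\,l\le j).
\]
Telescoping gives
\[
V_0^Th_kV_k=\sum_{0\le i<j\le k}(U_{ij}-U_{i+1,j}-U_{i,j-1}+U_{i+1,j-1})+\sum_{i=0}^kU_{ii}-\sum_{i=0}^{k-1}U_{i+1,i}.
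\]
Define
\[
\Phi_k=\sum_{l\ge0}h_{k+l}P^l\psi,\qquad K_k(x,x')=\sum_{l,l'\ge0}P^l\psi(x)^Th_{k+l+l'}P^{l'}\psi(x').
\]
Put $\zeta_k=V_k-\psi(X_{t_{k-1}})$ and $\check\zeta=V_0-\psi(X_0)$. For a function $\chi$, put $\delta_k\chi=\chi(X_{t_k})-P\chi(X_{t_{k-1}})$ and $\check\delta\chi=\chi(X_{-\Delta})-P\chi(X_0)$. After its terms are shifted, $g$ becomes $e+\sum_{k\ge1}D_k$, where
\begin{align}
D_k&=\check\zeta^Th_k\zeta_k+\check\zeta^T\delta_k\Phi_{k+1}+(\check\delta\Phi_{k+1})^T\zeta_k+(\check\delta\otimes\delta_k)K_{k+2},\nonumber\\
e&=h_0(Y_1)+V_1^T[\Phi_1(X_0)+\Phi_1(X_\Delta)]\nonumber\\
&\qquad+K_2(X_0,X_\Delta)-\tfrac12K_1(X_0,X_0)-\tfrac12K_1(X_\Delta,X_\Delta).\label{eq:e}
\end{align}
The variable $D_k$ is a function of $Z_0,\dots,Z_k$. It has mean zero given $(Z_l)_{l<k}$, and also given $(Z_l)_{l>0}$. Hence all shifts of all the $D_k$ are mutually orthogonal, and they are orthogonal to every function of a single $Z_l$. Thus
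\begin{equation}\label{eq:orth}
v(g)=v(e)+\Delta^{-1}\sum_{k\ge1}\E D_k^2 .
\end{equation}

\emph{Step 2: the leading terms.}
By Cauchy--Schwarz, $\sup_k|A_k|\le C\Delta^{-1/2}\N$. Splitting the sum at $t_k=s<1$ gives $\Delta\|A\|^2\le C(s+\Delta s^{2-2\bar r})\N^2$. Therefore
\begin{equation}\label{eq:crude}
\sqrt\Delta\,\sup_k|A_k|\le C\N,\qquad \sqrt\Delta\,\|A\|=o(\N).
\end{equation}
Let $\eta_0=\psi$ and $\eta_l=P^{l-1}(P-\rho)\psi$ for $l\ge1$. By Condition~\ref{c:P}, in $\C$ we have $\eta_l=O(\Delta e^{-2\lambda t_l})$ for $l\ge1$, and $\eta_l-\rho\eta_{l-1}=O(\Delta^2e^{-2\lambda t_l})$ for $l\ge2$. Put $\bar A_k=\Delta\sum_{l\ge1}e^{-\lambda t_l}|A_{k+l}|$. Then $\|\bar A\|\le C\|A\|$, also when both norms are restricted to a half-line $k\ge k_0$. Summation by parts gives, in $\C$,
\begin{align}
\Phi_k&=\sum_{l\ge0}B_{k+l}\eta_l=B_k\psi+O\big(\Delta(|A_{k+1}|+\bar A_k)\big),\label{eq:Phi}\\
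K_k(x,x')&=\sum_{l,l'\ge0}\eta_l(x)^TA_{k+l+l'}\eta_{l'}(x')=\psi(x)^TA_k\psi(x')+O(\bar A_k).\label{eq:K}
\end{align}
Let $\Psi_k=\partial_x\partial_{x'}K_k$ and $\xi_k=X_{t_k}-X_{t_{k-1}}$. We have $\zeta_k=\epsilon_k+O(\sqrt\Delta)$, and $\delta_k\chi=\chi'(X_{t_{k-1}})\xi_k+O(\Delta)$ for $\chi$ bounded in $\C$. With the time-reversed versions of these expansions,
\begin{align*}
D_k={}&\epsilon_0^Th_k\epsilon_k+\epsilon_0^TB_{k+1}\phi'(X_{t_{k-1}})\xi_k-\xi_0\phi'(X_0)^TB_{k+1}\epsilon_k-\xi_0\xi_k\Psi_{k+2}(X_0,X_{t_{k-1}})\\
&+O\big(\sqrt\Delta|h_k|+\Delta|B_{k+1}|+\Delta^{3/2}(|A_{k+2}|+\bar A_{k+1})\big).
\end{align*}
By \eqref{eq:crude}, the squared $L^2$-norms of the remainders sum to $o(\Delta\N^2)$. The four leading terms are orthogonal given $X$. Define
\[
Q_2^t(A)=\E\tr[\Gamma(X_0)A\Gamma(X_t)A],\qquad Q_1^t(A)=\E\tr[\Gamma(X_0)A\Sigma(X_t)A],
\]
and define $Q_0^t$ likewise with $\Sigma$ in both places. Put
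\[
d_k^2=\E\big[c(X_0)c(X_{t_{k-3}})\Psi_k(X_0,X_{t_{k-3}})^2\big]\quad(k\ge3),\qquad d_1=d_2=0.
\]
Now $\Cov(V_k\mid X)=\Gamma(X_{t_{k-1}})+O(\sqrt\Delta)$ and $\E(\xi_k^2\mid X_{t_{k-1}})=\Delta c(X_{t_{k-1}})+O(\Delta^2)$, and similarly in reversed time. Hence
\begin{equation}\label{eq:energy}
\frac1\Delta\sum_k\E D_k^2=(1+o(1))\Big\{\sum_k\Big[\frac{Q_2^{t_{k-1}}(h_k)}\Delta+2Q_1^{t_{k-1}}(B_{k+1})\Big]+\|d\|^2\Big\}+o(\N^2).
\end{equation}
The three forms are continuous in $t\in[0,\infty]$. The forms $Q_2^t$ and $Q_1^t$ are positive definite for all these $t$. The form $Q_0^t$ is positive definite for $t>0$, since $(X_0,X_t)$ has a density and $\phi$ is analytic. Using also $B_1=h_1+\rho B_2$, we obtain
\begin{equation}\label{eq:first}
\Delta^{-1}\sum_k|h_k|^2+\sum_k|B_k|^2+\|d\|^2\le Cv(g)+o(\N^2).
\end{equation}
The next two steps bound $\|y^j\|$ in terms of $\|d\|$. A subscript on $\|\cdot\|$ indicates the range of $t_k$.

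\emph{Step 3: lags bounded away from zero.}
Let $T_l=\mu(c\,\psi'\eta_l'^T)=-2\mu(L\psi\,\eta_l^T)$. By \eqref{eq:K} and $\rho$-mixing, with $s=t_{k-3}$,
\[
\E\big[(c\psi')(X_0)\,\Psi_k(X_0,X_s)\,(c\psi')(X_s)^T\big]=\sum_{l,l'\ge0}T_lA_{k+l+l'}T_{l'}^T+O\big(e^{-\lambda s}(|A_k|+\bar A_k)\big).
\]
The left side is $O(d_k)$. Let $\mathsf E(d\gamma)$ be the matrix spectral measure of $\psi$ for $-L$. It is carried by $[\lambda,\infty)$, and
\[
\sum_{l\ge0}T_lz^l=\int2\gamma\,\frac{1-\rho z}{1-e^{-\gamma\Delta}z}\,\mathsf E(d\gamma).
\]
On $|z|=1$ the real part of the fraction is smallest at $z=1$, where it is at least $\lambda/\gamma$. The Hermitian part of this matrix is therefore at least $2\lambda\Var\psi(X_0)$, which is uniformly positive definite for small $\Delta$.

Extend a sequence on a half-line $k\ge k_0$ by zero. Parseval's identity then shows that $(\mathcal TA)_k=\sum_lT_lA_{k+l}$ satisfies $\ip A{\mathcal TA}\ge\|A\|^2/C$ on that half-line, and so $\|\mathcal TA\|\ge\|A\|/C$ there. The same holds for multiplication by $T_l^T$ on the right. Composing the two operators, we get
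\[
\|A\|_{>s_1}\le C\|d\|+Ce^{-\lambda s_1}\|A\|_{>s_1}.
\]
Fix $s_1$ so large that the last term can be absorbed.

For any $s_0>0$, positivity of $Q_0^t$ and \eqref{eq:K} give $|A_k|\le C(s_0)(d_k+\bar A_k)$ when $t_k>s_0$ and $\Delta$ is small. The discrete Gronwall inequality, run backwards from $s_1$, yields
\begin{equation}\label{eq:far}
\|A\|_{>s_0}\le C(s_0)\|d\| .
\end{equation}

\emph{Step 4: short lags.}
Fix a compact interval $I\subset S$. For small $s$, the density of $(X_0,X_s)$ is at least $s^{-1/2}/C$ on $\{x\in I,\ |x'-x|\le\sqrt s\}$, by the local Gaussian lower bound of \citet{Aro}. Take $\varpi\in C_c^\infty(-1,1)$ with integral one. Let $k\ge4$, $t_k\le s_0$ and $s=t_{k-3}\asymp t_k$. The function
\[
x\mapsto s^{i-1}\int(\partial_{x'}^{2i-2}\Psi_k)(x,x+z\sqrt s)\,\varpi(z)\,dz=\int\Psi_k(x,x+z\sqrt s)\,\varpi^{(2i-2)}(z)\,dz
\]
then has $L^2(I)$-norm at most $Cd_k$.

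Insert the expansion \eqref{eq:K} on the left. By Lemma~\ref{l:var}, for $|x'-x|\le\sqrt s$,
\[
\partial_{x'}^{2i-2}\big[\phi'(x)^TA^j\phi'(x')\big]=
\begin{cases}
O(|A^j|),&j<i,\\
\pm\kappa_i[A^i](x)+O(\sqrt s\,|A^i|),&j=i,\\
O(s^{j-i}|A^j|),&j>i.
\end{cases}
\]
Analyticity gives $\|\kappa_i[A^i]\|_{L^2(I)}\ge|A^i|/C$. Lemma~\ref{l:ker} bounds the terms involving $A_m$ with $m>k$ and $t_m\le s_0$. Together these estimates give
\begin{align*}
y^i_k\le C\Big[&d_k+\sum_{j>i}y^j_k+\sqrt{s_0}\sum_{j\le i}y^j_k+\Delta\sum_{m>k,\ t_m\le s_0}\Big(\sum_{j>i}\frac{y^j_m}{t_m}+\sum_{j\le i}y^j_m\Big)\\
&+\|A\|_{>s_0}+\Delta\sup_m|A_m|\Big],
\end{align*}
with $C$ independent of $s_0$. For $k\le3$ we use $y_k^i\le y^i_4+C\N$. By Hardy's inequality, the sequence $(\sum_{m>k}y_m/m)_k$ has norm at most $2\|y\|$. With \eqref{eq:crude} and \eqref{eq:far},
\[
\|y^i\|_{\le s_0}\le C\sum_{j>i}\|y^j\|_{\le s_0}+C\sqrt{s_0}\sum_j\|y^j\|_{\le s_0}+C(s_0)\|d\|+o(\N).
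\]
Downward induction on $i$ removes the first sum, and a small fixed $s_0$ lets us absorb the second. Combined with \eqref{eq:first} and \eqref{eq:far}, this gives $\N^2\le Cv(g)+o(\N^2)$. Hence $\N^2\le Cv(g)$.

\emph{Step 5: lag zero.}
The shifts of $e-\E(e\mid X)$ are orthogonal to each other and to functions of $X$. So $\E[e-\E(e\mid X)]^2\le\Delta v(g)$ by \eqref{eq:orth}. By \eqref{eq:e}, \eqref{eq:crude} and \eqref{eq:Phi},
\[
e-\E(e\mid X)=h_0(Y_1)-\E(h_0(Y_1)\mid X)+2\varphi(X_0)^TB_1\epsilon_1+O(\sqrt\Delta\,\N).
\]
The second moment of the leading part is a quadratic form in $(h_0,B_1)$ that converges to
\[
\int\Var_{\nu_x}\big(h_0+2\varphi(x)^TB_1F\big)\,\mu(dx).
\]
If this integral vanishes, equivalence of the $\nu_x$ makes $(\varphi(x)-\varphi(x'))^TB_1F$ almost surely constant for almost all $x,x'$. Then $B_1=0$ and $|h_0|=0$. The limiting form is thus positive definite modulo constants, and $|h_0|^2+|B_1|^2\le C\Delta v(g)$.
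\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:symb}]
For a matrix function $\varrho$ on $[0,\infty)$, put $\varrho_k=\varrho(t_{k-1})$ for $k\ge1$ and $\varrho_k=0$ otherwise. Then
\begin{equation}\label{eq:parts}
\sum_{k\ge1}\ip{h_k}{\varrho_k}=\sum_{k\ge1}\ip{A_k}{\varrho_k-2\rho\varrho_{k-1}+\rho^2\varrho_{k-2}} .
\end{equation}
In particular,
\begin{equation}\label{eq:M}
M_1=A_2^1+O(\N),\qquad |M_j|\le C\Delta\sum_{t_k\le3}t_k^{j-2}|A_k^j|\quad(j\ge2).
\end{equation}
Let $\tau_j=\Delta^{1/(2j)}$. For $t_k\le\tau_j$, average the inequality $|A^j_k|\le|A^j_m|+\sum_{l<m}|B_l|$ over $\tau_j\le t_m\le2\tau_j$. This gives the first bound in
\begin{equation}\label{eq:trace}
\sup_{t_k\le\tau_j}|A^j_k|\le C\tau_j^{1/2-j}\N,\qquad
\Delta\sum_{t_k\le3}(\tau_j+t_k)^{j-2}|A^j_k|\le C\tau_j^{-1/2}\N .
\end{equation}
The second follows from the first, with Cauchy--Schwarz applied to $t_k>\tau_j$. Thus $|M_j|\le C\Delta^{-1/(4j)}\N$, and Proposition~\ref{p:coer} gives the first assertion.

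Call a matrix function of $t\ge0$ \emph{tame} if it and each of its derivatives are $O(e^{-\lambda t})$, uniformly in $\Delta$. Let $R$ and $R^1$ be tame, and suppose that $\ip A{R^{(i)}(0)}=0$ for $A\in\Sy_j$ and $1\le i<j$. We claim that
\begin{equation}\label{eq:expand}
\frac1\Delta\sum_{k\ge1}\ip{h_k}{(R+\Delta R^1)(t_{k-1})}=\sum_{j\ge0}\ip{M_j}{R^{(j)}(0)}+O(\N).
\end{equation}
Indeed, the $j$th component of $R(t)-\varsigma(t)\{R(0)+t^jR^{(j)}(0)/j!\}$ is tame and is $O(t^{j+1})$ at zero. By \eqref{eq:parts} it contributes at most $C\Delta\sum_ky^j_ke^{-\lambda t_k}\le C\N$. By \eqref{eq:parts} and \eqref{eq:crude}, the term $R^1$ contributes $O(|B_1|+\Delta\sup_k|A_k|)=O(\N)$. We now apply \eqref{eq:expand} twice.

First, with $\phi_\Delta=\phi+\Delta\tilde F$,
\[
\Cov_\theta(F(Y_0),F(Y_k))=\Cov_\theta(\phi_\Delta(X_0),\phi_\Delta(X_{t_{k-1}})),\qquad k\ge1.
\]
By Condition~\ref{c:P}, the derivative in direction $u$ has the form $(R+\Delta R^1)(t_{k-1})$, where $R(t)=\partial_u\Cov_\theta(\phi(X_0),\phi(X_t))$ and $R,R^1$ are tame. For $A\in\Sy_j$, Lemma~\ref{l:var} gives the required vanishing, and $\ip A{R^{(j)}(0)}=(-\frac12)^j\partial_u\mu_\theta(\kappa_j[A]c(\cdot;\theta)^j)$. Therefore
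\begin{equation}\label{eq:slope}
\ell(g)=\int w^c\,\dot m\,dx+\Lambda(w)+O(\N+|h_0|).
\end{equation}

Second, let $\chi$ be a constant plus a function in $C_c^\infty(S)$, with $\mu(\chi)=0$. Put
\[
\Omega_t=\chi(X_0)+\chi(X_t)-\int_0^tL\chi(X_s)\,ds,\qquad \mathfrak m=\Omega_\Delta-2\chi(X_0).
\]
The shifts $\mathfrak m_i$ are martingale differences, and $v(\mathfrak m)=\mu(c\chi'^2)$. By reversibility, the conditional means given $X_0$ of the shifts preceding time zero sum to $2\chi(X_0)$. Hence every square-integrable function $U$ of $Z_1,\dots,Z_k$ satisfies $\sum_i\Cov(U,\mathfrak m_i)=\E(U\Omega_{t_k})$.

Condition~\ref{c:Y} gives $\E(f(Y_1)\mathfrak m\mid X_0)=O(\Delta)$ for $f\in\HH$. Use this and its time reversal on the two end intervals. We get $\sum_i\Cov(V_0V_k^T,\mathfrak m_i)=(R+\Delta R^1)(t_{k-1})$, where $R^1$ is tame and
\begin{align*}
R(t)&=\E[\varphi(X_0)\varphi(X_t)^T\Omega_t]\\
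&=\mu(\chi\,\varphi\,P_t\varphi^T)+\mu(\chi\,P_t\varphi\,\varphi^T)-\int_0^t\mu(L\chi\,P_s\varphi\,P_{t-s}\varphi^T)\,ds
\end{align*}
is tame. We have $\E(\Omega_t\mid X_0)=2\chi(X_0)$, $\E(\Omega_t\mid X_t)=2\chi(X_t)$ and $\Omega_t=2\chi(X_0)+O(\sqrt t)$. So Lemma~\ref{l:var} gives, for $A\in\Sy_j$,
\[
\ip A{R(t)-R(0)}=\frac{(-t/2)^j}{j!}\,2\mu(\chi\,\kappa_j[A]c^j)+o(t^j).
\]
Now \eqref{eq:expand}, Cauchy--Schwarz and Proposition~\ref{p:coer} yield
\[
2\mu(\chi w^c)=\Delta^{-1}\sum_i\Cov(g,\mathfrak m_i)+O(\N+|h_0|)=O\big(\sqrt{v(g)}\big).
\]
The function $w^c$ lies in a fixed finite-dimensional space, so finitely many $\chi$ determine it modulo constants. This proves the bound on $w^c-\mu(w^c)$. The bound on $\ell(g)-\Lambda(w)$ follows from \eqref{eq:slope}, since $\int\dot m\,dx=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:short}]
The centering of $V_i$ is not used in this proof. A constant in $h_0$ affects only means, and is reproduced exactly in $w^c$, so we may take the symbol to be bounded. Since $\tau^r=\sqrt\Delta$, assumption \eqref{eq:short} implies $\sum_k|h_k|\le C\sqrt\Delta$ and $\sum_k|h_k|^2\le C\Delta\tau$.

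Expand $\E_\theta V_0V_k^T$ in $t_{k-1}$ at zero, as in the preceding proof. The error in $\Delta^{-1}\E_\theta g$, and in its $\theta$-derivative, is at most a constant times
\[
\Delta^{-1}\sum_j\sum_{k\ge2}|h^j_k|\tau^{j+1}+\tau\sum_k|h_k|+\Big|\sum_kh_k\Big|+|h_0|=O(\tau).
\]

Next we show that, for $p\Delta\le2$,
\begin{equation}\label{eq:block}
\Big\|\sum_{i=1}^p(g^*_i-\E g)\Big\|_{L^4}\le C\big(\sqrt\tau+\|w^c\|_{L^2(\mu)}\big).
\end{equation}
Insert $V_i=\bar V_i+\epsilon_i$. The end correction cancels except at $O(q)$ indices near the two ends.

Away from the ends, the coefficient of $\epsilon_i$ is $\sum_kh_k(\bar V_{i+k}+\bar V_{i-k}-2\bar V_i)+O(\Delta)$, which is $O(\sqrt{\Delta\tau})$. Near the ends it is $O(\sqrt\Delta)$. The squared coefficients of the terms quadratic in $\epsilon$ sum to $O(p\Delta\tau+q\Delta)=O(\tau)$. By conditional independence and Burkholder's inequality, the linear and quadratic parts are both $O(\sqrt\tau)$. The same holds for $\sum_i\{h_0(Y_i)-\E(h_0(Y_i)\mid X)\}$.

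It remains to treat $U=\E(g^*\mid X)$. Since $\sum_kh_k=\Delta M_0$,
\begin{align*}
U={}&\E(h_0(Y_0)\mid X)+\tfrac\Delta2\bar V_0^TM_0(\bar V_0+\bar V_1)\\
&-\tfrac12\sum_k(\bar V_k-\bar V_0)^Th_k(\bar V_k-\bar V_0)+\tfrac12\sum_k\bar V_k^Th_k(\bar V_k-\bar V_{k-1}).
\end{align*}
The last sum is $O(\Delta)$, and its conditional mean given $X_{-\Delta}$ is $O(\Delta^{3/2})$. In the other sum we may replace $\bar V_k-\bar V_0$ by $\phi(X_{t_{k-1}})-\phi(X_0)$, at a cost $O(\Delta\sqrt\tau)$. Lemma~\ref{l:var} then gives
\[
U=O(\Delta),\qquad \E(U\mid X_{-\Delta})=\Delta w^c(X_{-\Delta})+O(\Delta\sqrt\tau).
\]
Along each residue class modulo $q+1$, the shifts of $U-\E(U\mid X_{-\Delta})$ are martingale differences. Their total is therefore $O(\Delta q\sqrt{1+p/q})=O(\sqrt\tau)$. The triangle inequality handles the conditional means, and \eqref{eq:block} follows.

Divide $H_n(g)$ into blocks of $\lceil1/\Delta\rceil$ terms. The block sums are stationary and exponentially $\rho$-mixing, uniformly in $\Delta$. So \eqref{eq:block} gives the assertions on variances. For the last assertion, the $n'\sim n\Delta$ centered block sums, divided by $\sqrt\tau$, have bounded fourth moments and a long-run variance bounded away from zero. Bernstein's blocking argument, with groups of $n'^{1/4}$ blocks and gaps of $\log^2n'$ blocks, reduces the claim to Lyapunov's theorem.
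\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
We first reduce to the stationary forms \eqref{eq:g}. Let $H$ be as in \eqref{eq:H}, and put $p=\lceil\sqrt{n/\Delta}\,\rceil$. Split the shifts of $H$ into residue classes modulo $n+p$. Minkowski's inequality and $\rho$-mixing give
\[
\Delta v(H)\le(n+p)\Big(1+2\sum_{l\ge1}e^{-\lambda lp\Delta}\Big)\Var H=(1+o(1))\,n\Var H .
\]
Shifting the terms of $H$ produces a form \eqref{eq:g} with the same $\ell$, $v$ and maximal lag, except that the $h_k$ need not be symmetric. By reversibility, transposing all $h_k$ preserves $\ell$ and $v$. Symmetrization therefore preserves $\ell$ and does not increase $v$. Consequently,
\begin{equation}\label{eq:reduce}
I_n\le(1+o(1))\,n\Delta\,\sup_g\frac{\ell(g)^2}{v(g)},
\end{equation}
and likewise when the lags are bounded. By Proposition~\ref{p:symb}, $v(g)=0$ implies $\ell(g)=0$.

Let $r<\infty$. The functional $\Lambda$ vanishes on those $w\in\PP_{r-1}$ for which $w^c$ is constant. Hence $|\Lambda(w)|\le C\|w^c-\mu(w^c)\|_{L^2(\mu)}$ on $\PP_{r-1}$. Apply this to the part of the symbol of $g$ of degree less than $r$. Proposition~\ref{p:symb} gives
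\begin{equation}\label{eq:main}
|\ell(g)|\le C\sqrt{v(g)}+C\sum_{j\ge r}|M_j|\le C\Delta^{-1/(4r)}\sqrt{v(g)} .
\end{equation}
If $r=\infty$, the same argument applies to the whole symbol and gives $|\ell(g)|\le C\sqrt{v(g)}$. With \eqref{eq:reduce}, this proves both upper bounds.

If $g$ has $q$ lags and $q\Delta\le1$, then $|A_k|\le\sqrt q\,\N$, and $A_k=0$ for $k>q$. So \eqref{eq:M} gives $|M_j|\le C(q\Delta)^{j-1}\sqrt q\,\N$. The first inequality in \eqref{eq:main} then yields
\[
I_{n,q}\le Cn\Delta\big(1+(q\Delta)^{2r-1}/\Delta\big),
\]
which is $o(n\Delta^{1-1/(2r)})$ when $q\Delta=o(\Delta^{1/(2r)})$.

For the lower bound, take the weights \eqref{eq:weights}. By Proposition~\ref{p:short}, $\partial_u\E_\theta H_n(g)\sim n\Delta\Lambda(w)$ and $\Var H_n(g)\le Cn\Delta^{1+1/(2r)}$. For $r=\infty$, take $H=\sum_if(Y_i)$, or $H=\sum_iV_i^ThV_{i+k}$ with $t_k\to t$. Its sensitivity is of order $n$, and its variance is $O(n/\Delta)$.
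\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:direct}]
In the auxiliary model $\phi=F$ and $\K_0=\spn\{1,f_j,f_jf_l\}$. Given a sensitive relation, choose $\sA_j$ as in \eqref{eq:weights} and put
\[
g=\Delta w_0(X_0)-\tfrac12\sum_{j\ge1}j!\,\Delta^{1-j}\,(F(X_\Delta)-F(X_0))^T\sA_j(F(X_\Delta)-F(X_0)).
\]
Lemma~\ref{l:var} gives $g=O(\Delta)$ and $\E(g\mid X_0)=O(\Delta^{3/2})$. Hence $\sum_ig_i$ has variance $O(n\Delta^2)$. Taylor expansion of the covariance function gives $\ell(g)\to\Lambda(w)$, so $I_n^{\rm dir}\ge n/C$.

Now let $r(u)=\infty$, and take any form $g$ for direct data at step $\Delta$. Let $g'$ be $p^{-1}$ times the same function of the auxiliary data at step $\Delta/p$, with all lags multiplied by $p$. Then $\ell(g')=\ell(g)$. Averaging over the $p$ shifted grids cannot increase the variance, and the errors add $O(1/p)$ for fixed $g$. Thus $\ell(g)^2\le Cv(g')\le Cv(g)+O(1/p)$. Let $p\to\infty$ and use \eqref{eq:reduce}, whose proof also applies to direct data.
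\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:const}]
Write $Q_i=Q_i^0$, so that $\ip A{\sQ(\omega)A}=Q_0(A)+2\omega^2Q_1(A)+\omega^4Q_2(A)$. The null space of $Q_0$ is $\Sy_2$. Both $\Xi$ and $\A^\perp$ are orthogonal to $\Sy_2$. So the integrand in \eqref{eq:J} is bounded, and it is $O(\omega^{-4})$ at infinity. Moreover, $J=0$ exactly when $\Xi\perp\A$, that is, when $r(u)>1$.

Let $\mathbb H$ be the Hilbert space of even functions $\hat A:\R\to\Sy_1$ with squared norm $\frac1{4\pi}\int\ip{\hat A}{\sQ\hat A}\,d\omega$. For $\Xi'\perp\Sy_2$, the functional $T_{\Xi'}\hat A=\frac1{4\pi}\int\ip{\Xi'}{\hat A}\,d\omega$ has as its squared norm the expression minimized in \eqref{eq:J}. Let $\mathbb H_0$ be the common kernel of the $T_{\Xi'}$ with $\Xi'\in\A^\perp$. Then $J$ is the squared norm of $T_\Xi$ on $\mathbb H_0$.

\emph{Upper bound.}
Take any sequence of forms with $v(g)=\sqrt\Delta$, so that $\N\le C\Delta^{1/4}$. Regard $A^1_k$, $\Delta^{-1/2}B_k$ and $\Delta^{-1}h_k$ as step functions of $s=k\sqrt\Delta$. They are bounded in $L^2(0,\infty)$. Since $B_k=A_k-\rho A_{k+1}$ and $h_k=B_k-\rho B_{k+1}$, along a subsequence they converge weakly to $\sA^1$, $\sB$ and $-\sB'$, where $(\sA^1)'=-\sB^1$. The first two also converge locally uniformly. Proposition~\ref{p:coer} gives $|B_1|\le C\Delta^{3/4}$, so $\sB(0)=0$.

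By Proposition~\ref{p:symb} and \eqref{eq:M}, we have $M_1\to\sA^1(0)$, $M_j\to0$ for $j\ge2$, and $w^c-\mu(w^c)\to0$. Therefore
\[
\sA^1(0)\in\A,\qquad \ell(g)\to-\tfrac12\ip\Xi{\sA^1(0)} .
\]
Let $t_k=O(\sqrt\Delta)$, and let $x,x'$ lie in a compact set with $|x-x'|^2=O(\sqrt\Delta)$. By Lemmas~\ref{l:var} and~\ref{l:ker} and by \eqref{eq:trace}, each component $j\ge2$ contributes $O(\tau_j^{-1/2}\N)=o(1)$ to $\Psi_k(x,x')$. Hence $\Psi_k(x,x')=\phi'(x)^TA_k^1\phi'(x')+o(1)$. Fatou's lemma and weak lower semicontinuity, applied in \eqref{eq:orth} and \eqref{eq:energy}, give
\[
\int_0^\infty\big[Q_2(\sB')+2Q_1(\sB)+Q_0(\sA^1)\big]\,ds\le1 .
\]
Extend $\sA^1$ evenly and $\sB$ oddly, and write the Fourier transform of $\sB$ as $-\mathrm i\omega\hat A(\omega)$. The component $\hat A^1$ is the Fourier transform of $\sA^1$. By Plancherel's identity and Fourier inversion, $\hat A$ lies in the unit ball of $\mathbb H_0$, and $\ell(g)\to-T_\Xi\hat A$. Thus $\limsup\ell(g)^2\le J$, and \eqref{eq:reduce} gives the upper bound.

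\emph{Lower bound.}
Fourier transforms of even, smooth, compactly supported profiles are dense in $\mathbb H$. Since $\mathbb H_0$ is closed and has finite codimension, those with $\sA(0)\in\A$ are dense in $\mathbb H_0$. Fix such a profile and use \eqref{eq:profile}.

As $\int_0^\infty\sA''=0$, we have $h_1=O(\Delta)$, and \eqref{eq:short} holds with $r=1$. Riemann sums give
\[
A_k=\sA(k\sqrt\Delta)+O(\sqrt\Delta),\qquad B_k=-\sqrt\Delta\,\sA'(k\sqrt\Delta)+O(\Delta),\qquad w^c=O(\sqrt\Delta).
\]
Hence $\ell(g)\to-T_\Xi\hat\sA$. By \eqref{eq:K} and \eqref{eq:energy}, also $\Delta^{-3/2}\sum_k\E D_k^2\to\|\hat\sA\|^2_{\mathbb H}$.

It remains to show that $v(e)=o(\sqrt\Delta)$. In $\C$ we have
\[
\Phi_1=\Delta\{M\varphi+\sA(0)L\varphi\}+O(\Delta^{3/2}),\qquad K_1(x,x')=\varphi(x)^T\sA(0)\varphi(x')+O(\sqrt\Delta).
\]
Also, $K_1(x,x')=\Phi_1(x)^T\psi(x')+[PK_2(x,\cdot)](x')$, so $K_1-K_2=O(\Delta)$. Since $K_1$ is symmetric, \eqref{eq:e} gives $e=O(\Delta)$. Up to $O(\Delta^{3/2})$, its conditional mean given $X_0$ is
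\[
\Delta\big\{\bar f+\varphi^TM\varphi+\varphi^T\sA(0)L\varphi-\tfrac12L(\varphi^T\sA(0)\varphi)\big\}
=\Delta\big\{\bar f+\varphi^TM\varphi-\tfrac12c\,\kappa_1[\sA(0)]\big\}=0 .
\]
The shifts of $e-\E(e\mid X_0)$ are martingale differences, and the spectral gap controls the conditional mean. Thus
\[
v(e)\le C\Delta^{-1}\E e^2+C\Delta^{-2}\E[\E(e\mid X_0)^2]=O(\Delta).
\]
Proposition~\ref{p:short} now gives $\liminf I_n/(n\sqrt\Delta)\ge(T_\Xi\hat\sA)^2/\|\hat\sA\|_{\mathbb H}^2$. The supremum of the right side over profiles is $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:est}]
Put $\tau=\Delta^{1/(2r)}$ and
\[
G(\theta)=\frac{H_n(g_\beta)}{(n-q)\Delta}-\frac{\E_\theta g_\beta}\Delta .
\]
The form $g_\beta$ is a linear combination, with $C^1$ coefficients, of finitely many forms satisfying \eqref{eq:short}. Since $w_\beta(\cdot,c(\cdot;\beta))\equiv0$, Proposition~\ref{p:short} shows that $\theta\mapsto\Delta^{-1}\E_\theta g_\beta$ has derivative $O(\tau)$. Replacing $\alpha_0$ by $\tilde\alpha_n$ therefore changes $G$ by $O_P(\tau/\sqrt{n\Delta})$, which is negligible against $\sqrt{\tau/(n\Delta)}$.

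By the same proposition, $\partial_\beta G(\theta)\to\mu((\partial_\beta w_\beta)^c)$ in probability, uniformly near $\theta_0$. Differentiating the relation shows that this limit equals $-\Lambda(w_{\beta_0})$ at $\beta_0$. Inequality \eqref{eq:main} gives $v(g_{\beta_0})\ge\tau/C$, so the central limit theorem in Proposition~\ref{p:short} applies to $G(\theta_0)$. The intermediate value theorem and the mean value theorem give the root and its limit law.

For the weights \eqref{eq:profile}, only $f$ and $M$ depend on $\beta$. The symbol differs by $O(\tau)$ from a $C^1$ family of relations, so the same argument applies. Passing from $F(Y_i)$ to $V_i$ changes only $h_0$, up to shifts. It preserves the cancellation in the previous proof up to $O(\Delta^{3/2})$. The limiting variance is therefore $\|\hat\sA\|^2_{\mathbb H}/(T_\Xi\hat\sA)^2$, whose infimum is $1/J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:alg}]
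The space $\K_0$ consists of the polynomials of degree at most $2N$. The functions $\phi'(x)^TA\phi'(x')$ are exactly the symmetric polynomials of degree at most $N-1$ in each variable. By Lemma~\ref{l:var}, $A\in\Sy_j$ means divisibility by $(x-x')^{2j-2}$. In that case $\kappa_j[A]$ is a non-zero constant times the quotient evaluated on the diagonal. So $\K_j$ consists of the polynomials of degree at most $2N+2-4j$, for $j\ge1$.

A transcendental $c$ thus has no non-zero relation, and an algebraic $c$ has none of degree less than $r$. In the algebraic case, let $p(x,z)$ have the minimal degree $r$. By minimality and analyticity, $\partial_zp(x,c(x))$ has only isolated zeros. The exponential moment makes polynomials dense in $L^2(\mu)$. Hence $w(x,z)=p_0(x)p(x,z)$ is sensitive for some polynomial $p_0$. It belongs to $\PP_r$ for all large $N$, and Theorem~\ref{t:rate} applies.
\end{proof}

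\section*{Appendix B: Moment expansions}

\begin{lemB}\label{l:var}
Let $A\in\Sy_j$, and put $p_{lm}=(\phi^{(l)})^TA\phi^{(m)}$ for $l,m\ge1$. Then $p_{lm}\equiv0$ for $l+m<2j$, and $p_{lm}=(-1)^{l-j}\kappa_j[A]$ for $l+m=2j$. The spaces $\Sy_j$ are trivial for large $j$. Under each $\theta$, the increment $\delta=\phi(X_t)-\phi(X_0)$ satisfies, for $t\le1$,
\[
\delta^TA\delta=O(t^j|A|),\qquad
-\tfrac12\E(\delta^TA\delta\mid X_0)=\frac{(-t/2)^j}{j!}\,(\kappa_j[A]c^j)(X_0)+O(t^{j+1/2}|A|).
\]
\end{lemB}

\begin{proof}
We have $p_{lm}'=p_{l+1,m}+p_{l,m+1}$. So if all $p_{lm}$ with $l+m=s$ vanish, those with $l+m=s+1$ agree up to alternating signs. When $s+1$ is odd, the symmetry $p_{lm}=p_{ml}$ forces them to vanish. When $s+1=2i$, they equal $(-1)^{l-i}\kappa_i[A]$. Induction proves the first assertion.

If $A$ lies in every $\Sy_j$, analyticity gives $\phi'(x)^TA\phi'(x')\equiv0$, so $A=0$. A decreasing sequence of finite-dimensional spaces reaches its intersection, which proves the second assertion.

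Taylor's formula and $\sum_{l=1}^{2j-1}(-1)^l\binom{2j}l=-2$ give
\[
-\tfrac12\delta^TA\delta=\frac{(-1)^j}{(2j)!}\,\kappa_j[A](X_0)\,(X_t-X_0)^{2j}+O(t^{j+1/2}|A|).
\]
Finally, iterating Dynkin's formula yields $\E((X_t-X_0)^{2j}\mid X_0)=(2j-1)!!\,c(X_0)^jt^j+O(t^{j+1})$.
\end{proof}

With the notation of \eqref{eq:K}, put $\Upsilon_m[A](x,x')=\sum_{l+l'=m}\eta_l'(x)^TA\,\eta_{l'}'(x')$. Then $\Psi_k=\sum_{m\ge0}\Upsilon_m[A_{k+m}]$.

\begin{lemB}\label{l:ker}
Let $A\in\Sy_j$, $i\ge1$, $m\ge1$ and $t_m\le1$. For $x,x'$ in a compact subset of $S$,
\[
\big|\partial_{x'}^{2i-2}\Upsilon_m[A](x,x')\big|\le C\Delta|A|\Big\{(|x-x'|^2+t_m)^{(j-i-1)_+}+\Delta\Big\}.
\]
\end{lemB}

\begin{proof}
By Condition~\ref{c:P}, replacing $\psi$ by $\varphi$ in the definition of $\eta_l$ costs $O(\Delta^2|A|)$. Put
\[
\Pi(s,s',x')=(P_s\varphi)'(x)^TA\,(P_{s'}\varphi)'(x').
\]
The function $(L^l\varphi)'$ is a linear combination of $\phi',\dots,\phi^{(2l+1)}$ with smooth scalar coefficients. By Lemma~\ref{l:var}, $\partial_s^l\partial_{s'}^{l'}\partial_{x'}^k\Pi$ therefore vanishes at $(0,0,x)$ whenever $2l+2l'+k<2j-2$. With $\sigma=|x-x'|^2+t_m$, Taylor's formula gives
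\[
\big|\partial_s^l\partial_{s'}^{l'}\partial_{x'}^{2i-2}\Pi\big|\le C|A|\,\sigma^{(j-i-l-l')_+}\qquad(s+s'\le t_m).
\]
After the replacement, $\eta_l=\int_{t_{l-1}}^{t_l}e^{-\lambda(t_l-s)}(\partial_s+\lambda)P_s\varphi\,ds$ for $l\ge1$. The two terms of $\Upsilon_m$ with $l=0$ or $l'=0$ thus contribute $O(\Delta|A|\sigma^{(j-i-1)_+})$. The other $m-1$ terms together contribute $O(\Delta|A|\,t_m\,\sigma^{(j-i-2)_+})$, which obeys the same bound because $t_m\le\sigma\le C$.
\end{proof}

\end{document}
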